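\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheoremstyle{bold}{6pt}{6pt}{\bfseries}{}{\bfseries}{.}{.5em}{}
\theoremstyle{bold}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title[Batch sojourn time in the $M^{[X]}/G/1$ Processor Sharing queue]{Batch sojourn time in the $M^{[X]}/G/1$ Processor Sharing queue: Laplace transform, and exact tail for exponential-type services under Cram\'er's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the sojourn time $\Omega$ of a whole batch in the stationary $M^{[X]}/G/1$ Processor Sharing queue. Guillemin, Quintuna Rodriguez, Simonian and Nasri treated geometric batch sizes and exponential service times.

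For arbitrary batch size and service time distributions with load less than one, we first express the Laplace transform of $\Omega$ through two Volterra equations. We then assume that the work in a batch satisfies Cram\'er's condition and that the service density is $L(t)e^{-\mu t}$ with $L$ regularly varying, as is the case for phase-type and Gamma laws. Under these assumptions we prove that
$$
\PP(\Omega>x)\sim \mathcal C_1\,L(x^{1/3})\,x^{-5/6}\exp\bigl(-\gamma x-\beta x^{1/3}\bigr),\qquad x\to\infty,
$$
where $\gamma$ and $\beta$ are explicit and $\mathcal C_1>0$ is given by a contour integral.

Under the same assumptions, the batch tail is equivalent to the job tail multiplied by the mean batch size. We also obtain the exact tail of the $j$-th last departure from the batch, for which $\beta$ becomes $j^{2/3}\beta$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The queuing model}
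A request submitted to a computing platform is often split into jobs which run in parallel on shared capacity. The request is complete when its last job is, so a deadline guarantee concerns the tail of the largest of several dependent sojourn times. It is therefore useful to know how this tail depends on the number of jobs and on the law of their sizes.

Batches arrive as a Poisson process of rate $\lambda$ at a unit-speed server operating under Processor Sharing (PS). A batch contains $B\ge1$ jobs. Their service times $S_1,\dots,S_B$ are independent copies of a variable $S>0$, independent of $B$, and distinct batches are independent. We write $Y=S_1+\dots+S_B$ and assume throughout that
$$
\varrho=\lambda\,\E(Y)<1 .
$$
For a batch arriving in the stationary regime, let $\Omega_1\ge\Omega_2\ge\cdots$ be the ordered sojourn times of its jobs, with $\Omega_j=0$ for $j>B$. The batch sojourn time is $\Omega=\Omega_1$. The sojourn time $W$ of a typical job has the law given by $\E(B)\,\PP(W>x)=\sum_j\PP(\Omega_j>x)$.

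For exponential $S$ and geometric $B$, the law of $W$ was found in \cite{GQS18}. For the same model, Guillemin, Quintuna Rodriguez, Simonian and Nasri \cite{Source} represented the conditional Laplace transforms of $\Omega$ by solving a partial differential equation, whose boundary term is fixed by an infinite triangular system. That system is solved in \cite{GSNQ20}, and the tail of $\Omega$ is studied in \cite{GSNQ21}. These works use both distributional assumptions in an essential way.

More is known when $B=1$. The form $x^{-5/6}\exp(-\gamma x-\beta x^{1/3})$ goes back to Pollaczek and to Flatto \cite{Fla97} for the $M/M/1$ queue with service in random order, and it carries over to PS by \cite{BBMN03}. Mandjes and Zwart \cite{MZ06} found the decay rate in the $GI/GI/1$ queue. Zhen and Knessl (\cite{ZK10}, Theorem 2.3) derived the above form, with a modified power of $x$, for $M/G/1$ queues with Gamma-like service densities. They start from the explicit transform of Yashkov \cite{Yas83} and Ott \cite{Ott84}. For general batches and services, that transform is replaced by nonlinear integral equations, which Grishechkin \cite{Gri92} obtained for a single job from a branching representation (see also \cite{Lu21}). We have found no exact tail in the literature, for $\Omega$ or for $W$, that allows both batch arrivals and non-exponential services.

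\subsection{Contribution of the paper}
We remove both distributional assumptions of \cite{Source}.

\textbf{A)} For arbitrary laws of $B$ and $S$, we determine the Laplace transform of each $\Omega_j$, given the initial state and in the stationary regime (Section \ref{Sec:gen}). It is expressed through two Volterra equations, both contractions of ratio $\varrho$. This step is a short application of the representation in \cite{Yas83,Gri92}.

\textbf{B)} Our main result is the exact tail, under two assumptions:
\begin{itemize}
\item[\textbf{(H1)}] (Cram\'er's condition) there is $\theta>0$ with $\lambda\E(Ye^{\theta Y})=1$, and $\E(e^{\theta'Y})$ is finite for some $\theta'>\theta$;
\item[\textbf{(H2)}] $S$ has a density $g(t)=L(t)e^{-\mu t}$, where $\mu>0$ and $L$ is regularly varying at infinity with index $\alpha\in\mathbb R$.
\end{itemize}
They hold at every load $\varrho<1$ if, for instance, $S$ is phase-type or Gamma and $B-1$ is bounded, Poisson, geometric or negative binomial. Indeed, the moment generating function of $Y$ then diverges at its abscissa of convergence. Define the positive constants
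\begin{equation}\label{const}
\begin{gathered}
\gamma=\theta-\lambda\bigl(\E e^{\theta Y}-1\bigr),\qquad \nu=\mu-\theta,\qquad
\kappa=\frac\lambda2\,\E\Bigl(e^{\theta Y}\sum_{i=1}^BS_i^2\Bigr),\\
D=\frac\lambda2\,\E\bigl(e^{\theta Y}Y^2\bigr),\qquad
\beta=3\Bigl(\frac{\pi\nu\kappa}{2}\Bigr)^{2/3}D^{-1/3}.
\end{gathered}
\end{equation}
Theorem \ref{Main} states that, for every $j$ with $\PP(B\ge j)>0$,
$$
\PP(\Omega_j>x)\sim\mathcal C_j\,L(x^{1/3})^j\,x^{-5/6}\exp\bigl(-\gamma x-j^{2/3}\beta x^{1/3}\bigr),
$$
and that $\PP(\Omega>x)\sim\E(B)\,\PP(W>x)$. Thus, allowing a request to ignore its $j-1$ slowest jobs leaves $\gamma$ unchanged and multiplies $\beta$ by $j^{2/3}$. The constant $\mathcal C_j$ is a contour integral, which we prove to be positive but do not evaluate in closed form in general. Heavy-tailed and super-exponential service laws are covered by \textbf{A)} only.

The proof of \textbf{B)} does not require an explicit transform. When the transform variable reaches $\gamma$, two equilibria of the Volterra equation merge (Section \ref{Sec:crit}). Just beyond $\gamma$, the solution passes slowly through the resulting bottleneck, and we compute the passage time up to $o(1)$ (Section \ref{Sec:pass}). Laplace inversion then gives the tail (Section \ref{Sec:tail}). Our change of variable in the bottleneck is modeled on the Fatou coordinates of a perturbed parabolic fixed point \cite{Shi00}; related estimates appear in the analysis of the height of trees \cite{FO82}. One uniqueness step uses the sliding method \cite{BN91}. Technical proofs are gathered in the Appendix.

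\section{A general integral equation}\label{Sec:gen}

In this section, the laws of $B$ and $S$ are arbitrary. The \emph{profile} of a finite set of jobs is the function $n(y)$, $y\ge0$, which counts those with remaining service time larger than $y$. Its integral $|n|$ is the total work. The profile of a fresh batch is denoted by $N$, so that $|N|=Y$ and $N(y)=0$ for $y\ge Y$. We let $n_\infty$ be the stationary profile of the queue, taken independent of the batch. For a function $k$ on $\mathbb R$, write
$$
n*k(t)=\int_0^\infty n(y)\,k(t-y)\,\dd y .
$$

Start the queue from profile $n$, and let $J(x)$ be the number of jobs at time $x$. For $t\ge0$, let $A_t$ be the time $x$ at which $\int_0^x\dd x'/J(x')$ reaches $t$, or the end of the busy period if that comes first. Put $Z(t)=J(A_t)$, and $A_t=Z(t)=0$ for $t<0$. Then $A_t=\int_0^tZ$, and an initial job with remaining service time $m$ leaves at time $A_m$. We write $\PP_n$ and $\E_n$ for this queue, and omit the subscript when it starts from a fresh batch $N$.

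Attribute each arriving batch to a uniformly chosen job in service. Each job then receives batches at rate $\lambda$ per unit of its own service, which gives the branching representation \cite{Yas83,Gri92}
\begin{equation}\label{branch}
Z(t)=n(t)+\sum_iZ_i(t-\tau_i),\qquad t\ge0 .
\end{equation}
Here $(\tau_i)$ is a Poisson process with intensity $\lambda n(y)\dd y$, and the $Z_i$ are independent copies of $Z$ started from a fresh batch. For complex $\sigma$, define
\begin{equation}\label{defk}
k_\sigma(t)=\sigma+\lambda\bigl(\E e^{\sigma A_t}-1\bigr)\quad(t\ge0),\qquad k_\sigma(t)=0\quad(t<0),
\end{equation}
as long as $\E e^{\Re(\sigma)A_t}<\infty$. Integrating \eqref{branch} and applying the exponential formula for Poisson sums, we get
\begin{equation}\label{expo}
\E_ne^{\sigma A_t}=\exp\bigl(n*k_\sigma(t)\bigr).
\end{equation}
Averaging over $n=N$ shows that $k_\sigma$ solves the nonlinear Volterra equation
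\begin{equation}\label{Volt}
k(t)=\sigma+\lambda\bigl(\E e^{N*k(t)}-1\bigr)\quad(t\ge0),\qquad k(t)=0\quad(t<0).
\end{equation}

\begin{prop}\label{Transform}
Let $s>0$ and $m\ge0$. Among bounded measurable functions vanishing for $t<0$, with $\psi_m\le0$, the equations
\begin{align}
\psi_m(t)&=-s\,\one_{\{t\le m\}}+\lambda\bigl(\E e^{N*\psi_m(t)}-1\bigr),&t\ge0,\label{psi}\\
\chi_m(t)&=\E\Bigl[e^{N*\psi_m(m+t)}\bigl(N(t)+\lambda\,N*\chi_m(t)\bigr)\Bigr],&t\ge0,\label{chi}
\end{align}
have a unique solution. Let $M$ be the $j$-th largest service time in the batch $N$, with $M=0$ if $B<j$. If the batch finds profile $n$ on arrival, the Laplace transform of $\Omega_j$ is $\E\exp((n+N)*\psi_M(M))$. In the stationary regime,
\begin{equation}\label{LT}
\E e^{-s\Omega_j}=(1-\varrho)\,\E\Bigl[e^{N*\psi_M(M)}\Bigl(1+\lambda\int_0^\infty\chi_M(t)\,\dd t\Bigr)\Bigr].
\end{equation}
\end{prop}

\begin{proof}
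The kernel $\lambda\E N(y)$ has mass $\varrho$. Hence \eqref{psi}, and then \eqref{chi}, is a contraction of ratio $\varrho$ for the supremum norm. To identify the solutions, set for $t\ge0$
$$
\psi_m(t)=-s\one_{\{t\le m\}}+\lambda\bigl(\E e^{-s(A_t-A_{t-m})}-1\bigr),\qquad
\chi_m(t)=\E\bigl[Z(t)e^{-s(A_{t+m}-A_t)}\bigr].
$$
As for \eqref{expo}, we have $\E_ne^{-s(A_t-A_{t-m})}=\exp(n*\psi_m(t))$, which gives \eqref{psi}. Mecke's formula applied to the sum in \eqref{branch} gives
$$
\E_n\bigl[Z(t)e^{-s(A_{t+m}-A_t)}\bigr]=e^{n*\psi_m(m+t)}\bigl(n(t)+\lambda\,n*\chi_m(t)\bigr),
$$
which yields \eqref{chi}. Summing over generations shows that $\chi_m\le\E Z\le\E(B)/(1-\varrho)$. The conditional formula follows because $\Omega_j$ equals $A_M$ for the queue started from $n+N$.

A regeneration cycle has mean length $1/(\lambda(1-\varrho))$. It consists of an idle period of mean $1/\lambda$ and a busy period, in which real time advances by $Z(t)\dd t$. Averaging the functional $n\mapsto\E_ne^{-sA_m}$ over a cycle and using the Markov property at time $A_t$, we obtain
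$$
\E e^{n_\infty*\psi_m(m)}=\lambda(1-\varrho)\Bigl(\frac1\lambda+\int_0^\infty\chi_m(t)\,\dd t\Bigr).
$$
Since Poisson arrivals see the profile $n_\infty$, \eqref{LT} follows.
\end{proof}

To see the link with \cite{Source}, take $S$ exponential with mean $1$ and $\PP(B=b)=(1-q)q^{b-1}$. In terms of $u(t)=\E\exp\int_{t-S}^tk_{-s}$, equation \eqref{Volt} becomes $u'=u^2P(s,1/u)/(1-qu)$, where $P(s,u)=u^2-(s+1+\lambda+q)u+sq+\lambda+q$ is the polynomial of that paper. For general $S$, we work with \eqref{Volt} itself.

\section{Service times with an exponential tail}\label{Sec:crit}

From now on, (H1) and (H2) are assumed. The constant $\gamma$ is the maximum of the strictly concave function $\theta'\mapsto\theta'-\lambda(\E e^{\theta'Y}-1)$, and $0<\gamma<\theta<\mu$. Fix $\delta>0$ such that
$$
\E e^{(\theta+3\delta)Y}<\infty,\qquad \lambda\bigl(\E e^{(\theta+\delta)Y}-1\bigr)<\theta+\delta .
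$$
By the Pollaczek--Khinchine formula, $\E e^{(\theta+\delta)|n_\infty|}<\infty$. Moreover, $\E((B+Y)^ie^{(\theta+2\delta)Y})<\infty$ for all $i$. The letters $C,c_1,c_2$ denote positive constants which may change from line to line.

\subsection{The governing equation}
If $k$ and $\tilde k$ are bounded and have real parts at most $\theta+2\delta$, then
$$
\bigl|\lambda\E e^{N*k}-\lambda\E e^{N*\tilde k}\bigr|\le a_1*|k-\tilde k|,\qquad a_1(y)=\lambda\E\bigl(N(y)e^{(\theta+2\delta)Y}\bigr),
$$
and $a_1$ is bounded. For real functions, the same inequality holds with positive parts in place of moduli. We shall use three consequences.

\textbf{a)} For $\Re\sigma<\theta+\delta$, Picard iteration gives a unique local solution of \eqref{Volt}, continuous for $t\ge0$. It extends as long as $\Re k\le\theta+\delta$. Call $\sigma$ \emph{$m$-admissible} if this solution exists on $[0,m]$ with $\Re k<\theta+\delta$; we still denote it by $k_\sigma$. The linearized equation is a linear Volterra equation, hence uniquely solvable. By the implicit function theorem in $C[0,m]$, the $m$-admissible set is open and $k_\sigma$ is holomorphic in $\sigma$ on it.

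\textbf{b)} By Gronwall's lemma, two bounded real functions not exceeding $\theta+\delta$, which are ordered up to some time and satisfy the integral equation in \eqref{Volt} afterwards, remain ordered.

\textbf{c)} Let $\sigma>0$. Suppose that $\bar k\ge0$ is bounded on $(-\infty,m]$ and satisfies $\bar k\ge\sigma+\lambda(\E e^{N*\bar k}-1)$ on $[0,m]$. Then \eqref{defk} is finite and at most $\bar k$ on $[0,m]$. Indeed, keeping finitely many generations in \eqref{branch} produces the Picard iterates of \eqref{Volt}; these are bounded by $\bar k$ and increase to \eqref{defk}. If $\sigma>0$ is $m$-admissible, its solution is nonnegative and can serve as $\bar k$. In that case the whole line $\sigma+i\mathbb R$ is $m$-admissible, formulas \eqref{defk} and \eqref{expo} hold on it for $t\le m$, and $k_\sigma$ is nondecreasing.

Now introduce
$$
a(y)=\lambda\E\bigl(N(y)e^{\theta Y}\bigr),\qquad\bar a(y)=\int_y^\infty a,\qquad p=\frac\kappa D,\qquad c=\pi^2\kappa p .
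$$
By (H1), $a$ is a probability density on $[0,\infty)$ with mean $\kappa$. It is proportional to $\E(e^{\theta S};S>y)$. By (H2), it is therefore positive and exponentially decaying, and $\bar a\le Ca$. With $\varepsilon=\sigma-\gamma$ and $v=k_\sigma-\theta$, equation \eqref{Volt} reads
\begin{equation}\label{veq}
v=\varepsilon+a*v+Q(v)\quad(t\ge0),\qquad v=-\theta\quad(t<0),
\end{equation}
where
$$
Q(v)=\lambda\E\bigl[e^{\theta Y}\bigl(e^{N*v}-1-N*v\bigr)\bigr].
$$

\subsection{The critical solution and its continuation}
We first describe the solution at $\sigma=\gamma$, and then continue it to the right of the line $\Re\sigma=\gamma$, away from the real axis.

\begin{lemma}\label{Crit}
The value $\gamma$ is $m$-admissible for every $m$, and the nonincreasing function $d=\theta-k_\gamma$ satisfies $c_1\le(1+t)\,d(t)\le C$ for $t\ge0$.
\end{lemma}

\begin{lemma}\label{Wedge}
There is $K\ge2$ such that, whenever
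$$
0\le\Re\varepsilon\le\frac2K\min(|\Im\varepsilon|,1),
$$
the value $\sigma=\gamma+\varepsilon$ is $m$-admissible for every $m$, and $\Re k_\sigma\le\theta$.
\end{lemma}

These lemmas are proved in Appendices \ref{AppCrit} and \ref{AppWedge}. The constant $K$ is fixed in what follows.

\section{The solution through the bottleneck}\label{Sec:pass}

For small $\varepsilon$ and slowly varying $v=pz$, equation \eqref{veq} resembles $z'=\omega^2+z^2$, where $\varepsilon=\kappa p\,\omega^2$. Solutions of this Riccati equation cross the real line in time $\pi/\omega$. For a job of size $m\ge1$, we accordingly set
\begin{equation}\label{scale}
\sigma=\sigma_m(h)=\gamma+\frac c{m^2}\Bigl(1-\frac{2h}m\Bigr),\qquad\omega=\frac\pi m\sqrt{1-\frac{2h}m},
\end{equation}
so that $\varepsilon=\kappa p\,\omega^2$, and $\pi/\omega=m+h+o(1)$ for fixed $h$. The parameter $h$ ranges over
$$
\Sigma_m=\bigl\{h\in\mathbb C:\ -|\Im h|/K\le\Re h\le m/4,\ |h|\le Km\bigr\}.
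$$
Errors will be measured with the weights
$$
\ell(t)=1+\min(t,\,m-t+|h|),\qquad r(t)=1/\ell(t),\qquad0\le t\le m,
$$
with $\ell=r=1$ for $t<0$. For $y\ge0$, $0\le t\le m$ and $0<t_1\le t_2\le m$, they satisfy
\begin{equation}\label{weights}
\begin{gathered}
r(t-y)\le(1+y)\,r(t),\qquad r(t)\ge\frac1{1+t},\qquad|\omega|\le Cr(t),\\
\int_{t_1}^{t_2}r^2\le\frac1{t_1}+\frac1{1+m-t_2+|h|}.
\end{gathered}
\end{equation}
By the \emph{critical case} we mean $\sigma=\gamma$, $\omega=0$, $m=\infty$ and $\ell(t)=1+t$ for $t\ge0$.

\subsection{Reduction to a differential equation}

\begin{lemma}\label{NF}
There are real constants $b,b_1,b_2,b_3$, depending only on the queue, with the following property. Let $\Lambda\ge\theta$, and consider either $h\in\Sigma_m$ or the critical case. Suppose that $v$ solves \eqref{veq} on $[0,T]$, $T\le m$, with $\Re v\le\delta$ and $|v|\le\Lambda r$. Then the function
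$$
z(t)=\frac1{\kappa p}\int_0^t\bigl(\varepsilon+Q(v)-\theta\bar a\bigr)-b_3\omega^2
$$
is $O(r)$ on $[0,T]$ and satisfies
\begin{align}
z'&=(\omega^2+z^2)(1+bz)+O(r^4),\label{zeq}\\
v&=pz+b_1z^2+b_2\omega^2+O(r^3).\label{vz}
\end{align}
The implied constants depend on $\Lambda$, but not on $m$, $h$ or $T$.
\end{lemma}

The proof is in Appendix \ref{AppNF}. By Lemma \ref{Crit}, this applies to the critical case, and the corresponding function $z_0$ is negative and of exact order $1/t$ for large $t$. With $u_0=-1/z_0$, equations \eqref{zeq} and \eqref{vz} give
\begin{equation}\label{u0}
u_0'(t)=1+O(1/t),\qquad u_0(t)=t+O(\log t),\qquad\frac p{d(t)}=u_0(t)+\frac{b_1}p+O(1/t).
\end{equation}

The Riccati equation is solved by $-w'/w$, where $w(\tau)=\sin(\omega\tau)/\omega$. The following bounds on $w$ are proved in Appendix \ref{AppSine}.

\begin{lemma}\label{Sine}
There are $\eta_0,C_0>0$, depending only on $K$, such that for $h\in\Sigma_m$, $t\in[0,m]$ with $\ell(t)\ge2$, and complex $\tau$ with $|\tau-t|\le\eta_0\ell(t)$,
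$$
\ell(t)/C_0\le|w(\tau)|\le C_0\,\ell(t),\qquad|w'(\tau)|\le C_0 .
$$
Along any continuous path of such pairs $(t,\tau)$, two values of a continuous argument of $w(\tau)$ differ by at most $C_0$.
\end{lemma}

\subsection{Passage through the bottleneck}

\begin{prop}\label{Pass}
There are $h_0,m_0>0$ such that the following holds for $v=k_{\sigma_m(h)}-\theta$.

A) For $m\ge m_0$ and $h\in\Sigma_m$ with $|h|\ge h_0$, the value $\sigma_m(h)$ is $m$-admissible and
\begin{equation}\label{power}
c_1|h|^{-p}\le\Bigl|\exp\int_0^mv\Bigr|\le C|h|^{-p}.
\end{equation}

B) The equation $V=a*V+Q(V)$ has a unique real solution on $(-\infty,-h_0]$ such that $|V|\le\delta$ and
\begin{equation}\label{match}
\frac p{V(-t)}+\frac p{d(t)}=2t+o(1),\qquad t\to\infty .
\end{equation}
For fixed real $h\ge h_0$ and $t\ge0$, we have $v(m-t)\to V(-h-t)$ as $m\to\infty$, and
\begin{equation}\label{Phi}
\exp\int_0^mv\longrightarrow\Phi(h):=\exp\int_0^\infty\bigl(V(-h-t)-d(t)\bigr)\dd t .
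\end{equation}
\end{prop}

\begin{proof}
\textbf{A)} Let $\Lambda=1+\max\{\theta,\ \sup_{t\ge0}(1+t)d(t),\ pC_0^2\}$. We choose $h_0>\max(1,\Lambda/\delta)$ large, and then $m_0$ large. Until $h_0$ is fixed, implied constants do not depend on it. Note that $\ell(t)=1+t$ on $[0,h_0]$ and $\ell\ge1+h_0$ on $[h_0,m]$.

As $m\to\infty$, $\sigma_m(h)\to\gamma$ uniformly on $\Sigma_m$. By property \textbf{a)}, $v\to-d$ and $z\to z_0$ uniformly on $[0,h_0]$. For large $m$, we thus have $|v|<\Lambda r$ and $\Re v<\delta$ on that interval. The number $\tau_0=-\omega^{-1}\arctan(\omega/z(h_0))$ tends to $u_0(h_0)$, so that $\tau_0=h_0+O(\log h_0)$. Define the phase
$$
\tau(t)=\tau_0+\int_{h_0}^t\frac{z'}{\omega^2+z^2}.
$$
Suppose that the solution exists up to some $T\in[h_0,m]$, and that on $[h_0,T]$
\begin{equation}\label{boot}
|v|\le\Lambda r,\qquad\omega^2+z^2\ne0,\qquad|\tau(t)-t|\le\eta_0\ell(t).
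\end{equation}
This is true for $T=h_0$. It implies $|v|<\delta$ on $[h_0,T]$, so Lemmas \ref{NF} and \ref{Sine} apply.

The function $\Xi=z\,w(\tau)+w'(\tau)$ vanishes at $h_0$ and satisfies $\Xi'=\tau'z\,\Xi$. Hence it vanishes identically. Since $w'^2+\omega^2w^2=1$, we obtain
\begin{equation}\label{zw}
z=-\frac{w'(\tau)}{w(\tau)},\qquad\omega^2+z^2=\frac1{w(\tau)^2}.
\end{equation}
By \eqref{zeq} and Lemma \ref{Sine}, $\tau'=1+bz+O(r^2)$. Take the continuous branch of $\log w(\tau(t))$ which is principal at $h_0$. Its derivative is $-z\tau'=-z+O(r^2)$. Setting
$$
\Theta(t)=\tau(t)-t+b\log w(\tau(t))
$$
and using \eqref{vz}, we therefore have
\begin{equation}\label{Theta}
\Theta'=O(r^2),\qquad v=-p\,\frac{\dd}{\dd t}\log w(\tau(t))+O(r^2).
\end{equation}
By \eqref{weights}, $\Theta(t)=\Theta(h_0)+O(1)=O(\log h_0)$. By Lemma \ref{Sine}, $\log w(\tau(t))=O(\log\ell(t))$. Consequently,
\begin{equation}\label{tau}
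\tau(t)-t=O(\log\ell(t)).
\end{equation}
Moreover, \eqref{vz} and \eqref{zw} give $|v|\le pC_0^2\,r+O(r^2)$ and $|\omega^2+z^2|\ge r^2/C_0^2$. As $\ell>h_0$, we can fix $h_0$ so large that these estimates imply $|v|\le(\Lambda-\frac12)r$ and $|\tau-t|\le\eta_0\ell/2$. Each condition in \eqref{boot} then holds with a margin, and by continuity \eqref{boot} extends to $T=m$.

Thus $\sigma_m(h)$ is $m$-admissible. With $h_0$ now fixed, integrating the second relation of \eqref{Theta} gives $\Re\int_0^mv=-p\log\ell(m)+O(1)$. Since $|h|/K\le\ell(m)\le2|h|$, this proves \eqref{power}.

\textbf{B)} Fix a real $h\ge h_0$; implied constants may now depend on $h$. The functions $t\mapsto v(m+t)$, $t\le0$, are nondecreasing with values in $[-\theta,\delta]$. By Helly's theorem, every sequence $m\to\infty$ has a subsequence along which they converge pointwise. Any limit $\tilde V$ satisfies $|\tilde V|\le\delta$ by \eqref{boot}, and $\tilde V=a*\tilde V+Q(\tilde V)$ on $(-\infty,0]$ by dominated convergence.

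Fix a large $y$ and put $u=w(\tau(m-y))$. Let $o_m(1)$ denote terms which vanish as $m\to\infty$ for fixed $y$. By \eqref{tau}, the quantity $\pi/\omega-\tau(m-y)$ equals $y+O(\log y)$. As $\omega\to0$, \eqref{zw} gives
$$
u=m+h-\tau(m-y)+o_m(1)=y+O(\log y),\qquad z(m-y)=1/u+o_m(1).
$$
At the other end, $z(y)\to z_0(y)$, so that both $\tau(y)$ and $w(\tau(y))$ tend to $u_0(y)$. Hence
\begin{align*}
\Theta(m-y)&=y+h-u+b\log u+o_m(1),\\
\Theta(y)&=u_0(y)-y+b\log u_0(y)+o_m(1).
\end{align*}
These two values differ by $O(1/y)$, by \eqref{Theta} and \eqref{weights}. Since $\log(u/u_0(y))=O(\log y/y)$, it follows that
$$
u+u_0(y)=2y+h+O(\log y/y)+o_m(1).
$$
By \eqref{vz}, $p/v(m-y)=u-b_1/p+O(1/y)+o_m(1)$. Adding the last relation of \eqref{u0}, we find
\begin{equation}\label{matchh}
\frac p{\tilde V(-y)}+\frac p{d(y)}=2y+h+o(1),\qquad y\to\infty .
\end{equation}

Let $\tilde V_1,\tilde V_2$ be two real solutions on $(-\infty,0]$, bounded by $\delta$, which satisfy \eqref{matchh}. Both are positive near $-\infty$. For $\eta>0$, \eqref{u0} gives $p/d(y+\eta)-p/d(y)\to\eta$, hence
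$$
\frac p{\tilde V_1(-y-\eta)}-\frac p{\tilde V_2(-y)}\longrightarrow\eta .
$$
So $\tilde V_1(t-\eta)\le\tilde V_2(t)$ near $-\infty$, and by property \textbf{b)} for all $t\le0$. Solutions are continuous, so letting $\eta\to0$ and exchanging the indices gives $\tilde V_1=\tilde V_2$. Therefore $v(m+\cdot)$ has a limit $\tilde V_h$. The same estimate on $p/d$ shows that replacing $\tilde V$ by $\tilde V(\cdot-\eta)$ replaces $h$ by $h+\eta$ in \eqref{matchh}. Hence $V=\tilde V_{h_0}(\cdot+h_0)$ is the unique solution satisfying \eqref{match}, and $\tilde V_h=V(\cdot-h)$.

Finally, \eqref{Theta} gives
$$
\int_y^{m-y}v=-p\log\frac u{w(\tau(y))}+O(1/y)=O(\log y/y)+o_m(1).
$$
The integral of $v$ over the rest of $[0,m]$ tends to $\int_0^y(V(-h-t)-d(t))\dd t$. This integrand is $O(t^{-2}\log t)$ by \eqref{u0} and \eqref{matchh}. Letting $y\to\infty$ proves \eqref{Phi}.
\end{proof}

\section{Determination of the distribution tail}\label{Sec:tail}

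\subsection{Conditioning on the service time}
Fix $j$ with $\PP(B\ge j)>0$. Let $N_j$ be the profile of $S_1,\dots,S_{B-j}$, and let $\mathcal E_m$ be the event that all these service times are less than $m$. Define the finite measure
$$
\Pi_m(\cdot)=\E\Bigl[\binom Bj\one_{\mathcal E_m}\,\PP_{j\one_{[0,m)}+n_\infty+N_j}(A_m\in\cdot)\Bigr].
$$
There are $j\binom Bj$ ways to choose the job with the $j$-th largest service time $m$ together with the $j-1$ larger jobs. The law of $A_m$ depends on the initial profile only through its restriction to $[0,m)$. Hence
\begin{equation}\label{mix}
\E(\Omega_j-x)^+=\int_0^\infty j\,g(m)\,\PP(S>m)^{j-1}I_m(x)\,\dd m,\qquad x\ge0,
\end{equation}
where $I_m(x)=\int(x'-x)^+\,\Pi_m(\dd x')$. By \eqref{expo}, the moment generating function of $\Pi_m$ is
\begin{equation}\label{Mm}
M_m(\sigma)=\exp\Bigl(j\int_0^mk_\sigma\Bigr)\,\E\Bigl[\binom Bj\one_{\mathcal E_m}\,e^{(n_\infty+N_j)*k_\sigma(m)}\Bigr].
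\end{equation}
The right-hand side is holomorphic on the $m$-admissible set. On that set, the modulus of the variable in brackets is at most the integrable variable
\begin{equation}\label{dom}
\binom Bj\exp\bigl((\theta+\delta)(|n_\infty|+Y)\bigr).
\end{equation}
For real $h\ge h_0$, define
$$
\Psi_j(h)=\E\Bigl[\binom Bj\exp\int_0^\infty(n_\infty+N_j)(t)\bigl(\theta+V(-h-t)\bigr)\dd t\Bigr],\qquad F_j=\Phi^j\,\Psi_j .
$$
Let $\Sigma=\{h:\Re h>-|\Im h|/K,\ |h|>h_0\}$ and $h_1=2h_0$. Let $\Gamma$ be the contour $t\in\mathbb R\mapsto h_1-|t|+iKt$. Both $\Gamma$ and the region to its right lie in $\Sigma$.

\begin{lemma}\label{Pos}
The functions $e^{-j\theta m}M_m(\sigma_m(h))$, $m\ge m_0$, are uniformly bounded on $\Sigma\cap\Sigma_m$, and converge on $\Sigma$ to a holomorphic extension of $F_j$. The function
\begin{equation}\label{deff}
f_j(y)=\frac1{2\pi i}\int_\Gamma e^{yh}F_j(h)\,\dd h
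\end{equation}
is continuous and strictly positive on $(0,\infty)$.
\end{lemma}

This lemma is proved in Appendix \ref{AppPos}. From now on, we take $m_0\ge\max(4h_1,\sqrt{Kc})$.

\begin{prop}\label{Cond}
Let $y=2cx/m^3$. As $m\to\infty$, uniformly for $y$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{Iasy}
I_m(x)\sim\frac{2c\,f_j(y)}{\gamma^2m^3}\exp\Bigl(j\theta m-\gamma x-\frac{cx}{m^2}\Bigr).
\end{equation}
Moreover, for all $m>0$ and $x\ge0$,
\begin{equation}\label{Ibound}
I_m(x)\le C\exp\Bigl(j\theta m-\gamma x-\frac{cx}{2\max(m,m_0)^2}\Bigr).
\end{equation}
\end{prop}

\begin{proof}
Let $m\ge m_0$ and $\bar\sigma=\sigma_m(h_1)$, so that $\bar\sigma\ge\gamma+c/(2m^2)$. By Proposition \ref{Pass} and property \textbf{c)}, the transform of $\Pi_m$ converges on the line $\Re\sigma=\bar\sigma$ and equals \eqref{Mm} there. We have $I_m(x)\le\bar\sigma^{-1}e^{-\bar\sigma x}M_m(\bar\sigma)$, and \eqref{Ibound} follows from Lemma \ref{Pos}. For $m<m_0$, use the same inequality at $\sigma=\sigma_{m_0}(h_1)$. There $M_m(\sigma)\le M_{m_0}(\sigma)$, because $k_\sigma$ is nonnegative and nondecreasing.

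To prove \eqref{Iasy}, start from the absolutely convergent inversion formula
$$
I_m(x)=\frac1{2\pi i}\int_{\bar\sigma-i\infty}^{\bar\sigma+i\infty}e^{-\sigma x}M_m(\sigma)\frac{\dd\sigma}{\sigma^2}.
$$
The substitution $\sigma=\sigma_m(h)$ gives
\begin{equation}\label{Iint}
I_m(x)=\frac{2c}{m^3}\,e^{j\theta m-\gamma x-cx/m^2}\,\frac1{2\pi i}\int_{h_1-i\infty}^{h_1+i\infty}e^{yh}\,\frac{e^{-j\theta m}M_m(\sigma_m(h))}{\sigma_m(h)^2}\,\dd h .
\end{equation}
Move this line to the contour made of the part $|\Im h|\le Km/2$ of $\Gamma$ and the two half-lines $\Re h=h_1-m/2$, $|\Im h|\ge Km/2$. The swept points with $|\Im h|\le Km/2$ lie in $\Sigma\cap\Sigma_m$. The other swept points satisfy $0\le\Re\varepsilon\le2c/m^2$ and $|\Im\varepsilon|\ge Kc/m^2$, so Lemma \ref{Wedge} applies to them. In both cases, $\sigma$ is $m$-admissible and $|e^{-j\theta m}M_m(\sigma)|\le C$. Together with the factor $\sigma^{-2}$, this justifies the deformation.

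The half-lines contribute $O(m^3e^{-ym/2})$ to the integral in \eqref{Iint}. On the remaining part, $\sigma_m(h)\to\gamma$ and the integrand is bounded by $Ce^{y\Re h}$. Dominated convergence and Lemma \ref{Pos} give \eqref{Iasy}, uniformly for $y$ in compact sets.
\end{proof}

\subsection{Tail of the batch sojourn time}

\begin{theorem}\label{Main}
Assume $\varrho<1$, (H1) and (H2), and let $j\ge1$ satisfy $\PP(B\ge j)>0$. With the constants \eqref{const} and $\beta_j=j^{2/3}\beta$, we have
\begin{equation}\label{tail}
\PP(\Omega_j>x)\sim\mathcal C_j\,L(x^{1/3})^j\,x^{-5/6}\exp\bigl(-\gamma x-\beta_jx^{1/3}\bigr)
\end{equation}
as $x\to\infty$, where $f_j$ is given by \eqref{deff} and
\begin{equation}\label{Cj}
\mathcal C_j=\frac{2j\sqrt{\pi\beta_j}}{3\gamma\,\mu^{j-1}}\Bigl(\frac{2\pi^2\kappa^2}{j\nu D}\Bigr)^{j\alpha/3}f_j(j\nu)\in(0,\infty).
\end{equation}
Furthermore, the sojourn times of a batch and of a typical job satisfy
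\begin{equation}\label{ratio}
\PP(\Omega>x)\sim\E(B)\,\PP(W>x).
\end{equation}
\end{theorem}

\begin{proof}
By (H2), $\PP(S>m)\sim g(m)/\mu$, so that
$$
j\,g(m)\,\PP(S>m)^{j-1}e^{j\theta m}\sim j\mu^{1-j}L(m)^je^{-j\nu m}.
$$
The function $m\mapsto j\nu m+cx/m^2$ has its minimum at $m_*=(2cx/(j\nu))^{1/3}$. The minimum equals $\frac32j\nu m_*=\beta_jx^{1/3}$, and the second derivative there is $3j\nu/m_*$. At $m=m_*$, we also have $y=j\nu$.

By \eqref{Ibound}, the range $m\le m_*/3$ contributes $O(e^{-\gamma x-9j\nu m_*/4})$ to \eqref{mix}. The range $m\ge3m_*$ contributes $O(m_*^Ce^{-\gamma x-3j\nu m_*})$. In the remaining range, $y$ stays in $[j\nu/27,27j\nu]$, so \eqref{Iasy} holds uniformly, as does $L(m)\sim(m/m_*)^\alpha L(m_*)$. Since $f_j$ is continuous and positive, Laplace's method gives
$$
\E(\Omega_j-x)^+\sim j\mu^{1-j}L(m_*)^j\,\frac{j\nu\,f_j(j\nu)}{\gamma^2x}\sqrt{\frac{2\pi m_*}{3j\nu}}\;e^{-\gamma x-\beta_jx^{1/3}},
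$$
the two outer ranges being negligible. Now $j\nu\sqrt{2\pi m_*/(3j\nu)}=\frac23\sqrt{\pi\beta_j}\,x^{1/6}$ and $L(m_*)\sim(2c/(j\nu))^{\alpha/3}L(x^{1/3})$. Hence $H(x)=\E(\Omega_j-x)^+$ is equivalent to $1/\gamma$ times the right-hand side of \eqref{tail}.

In particular, $H(x+\eta)/H(x)\to e^{-\gamma\eta}$ for each real $\eta$. For $\eta>0$, monotonicity of the tail gives
$$
\frac{H(x)-H(x+\eta)}\eta\le\PP(\Omega_j>x)\le\frac{H(x-\eta)-H(x)}\eta .
$$
Dividing by $H(x)$, letting $x\to\infty$ and then $\eta\to0$, we get $\PP(\Omega_j>x)\sim\gamma H(x)$. This is \eqref{tail}.

Finally, $\E(B)\,\E(W-x)^+$ is given by \eqref{mix} with $j=1$ and with the indicator $\one_{\mathcal E_m}$ removed from $\Pi_m$. We have only used that this indicator increases to $1$ with $m$. The same proof therefore applies with the same function $F_1$, and \eqref{ratio} follows.
\end{proof}

We close with two comparisons.

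\textbf{a)} For the $M/M/1$ queue with $\mu=1$, we have $p=1$ and $\nu=\sqrt\varrho$. With $t_*=1/(\sqrt\varrho-\varrho)$, the two critical solutions are $d(t)=1/(t+t_*)$ and $V(-t)=1/(t-t_*)$. Then $F_1(h)=h_*/(h-h_*)$ with $h_*=(1+\sqrt\varrho)t_*$, and \eqref{Cj} gives
$$
\mathcal C_1=2^{2/3}3^{-1/2}\pi^{5/6}\varrho^{-5/12}\,\frac{1+\sqrt\varrho}{(1-\sqrt\varrho)^3}\exp\Bigl(\frac{1+\sqrt\varrho}{1-\sqrt\varrho}\Bigr).
$$
This is the known constant \cite{Fla97,BBMN03}.

\textbf{b)} In the model of \cite{Source}, formulas \eqref{const} give $\gamma=(\sqrt{1-q}-\sqrt\lambda)^2$ and $\beta=3(\pi/2)^{2/3}(\lambda(1-q))^{1/6}$, as in \cite{GQS18,GSNQ21}. Our prefactor, however, differs from that of (\cite{GSNQ21}, Theorem 2), which is a sum of three terms. The second term alone is $\E(B)$ times the job prefactor of \cite{GQS18}, and the sum is stated there to be strictly larger. This conflicts with the union bound $\PP(\Omega>x)\le\E(B)\PP(W>x)$. By \eqref{ratio} and the result of \cite{GQS18}, the batch prefactor equals the second term.

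\section{Appendix}

\subsection{Proof of Lemma \ref{Crit}}\label{AppCrit}
For $0<\eta\le\theta$, let $d_0(t)=\eta/(2+t)$ for $t\ge-1$ and $d_0(t)=\eta$ for $t<-1$. This function is nonincreasing, and $d_0(t-y)\le(1+y)d_0(t)$ for $y\ge0$. For $t\ge0$, it follows that
$$
a*d_0-d_0\ge\frac\eta{(2+t)^2}\int_0^1y\,a(y)\,\dd y,\qquad
Q(-d_0)\le\frac{\lambda\eta^2\,\E\bigl(e^{\theta Y}Y^2(1+Y)^2\bigr)}{2(2+t)^2}.
$$
For small $\eta$, we thus have $-d_0\ge a*(-d_0)+Q(-d_0)$ on $[0,\infty)$. Property \textbf{c)} with $\bar k=\theta-d_0$ shows that $k_\gamma$ is finite and that $d_0\le d\le\theta$. By \eqref{defk}, $d$ is nonincreasing.

For the upper bound, let $P=\bar a*d$. Then $\kappa d\le P\le C\,a*d$. By \eqref{veq}, $P'=d-a*d=-Q(-d)$ for $t>0$. Put $\phi(x)=e^{-x}-1+x$ and $\tilde\lambda=\lambda\E e^{\theta Y}$. Jensen's inequality under the probability weighted by $e^{\theta Y}$ gives
$$
Q(-d)\ge\tilde\lambda\,\phi(a*d/\tilde\lambda)\ge c_1(a*d)^2,
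$$
since $0\le a*d\le\theta$. Hence $P'\le-c_2P^2$, and $\kappa d(t)\le P(t)\le C/(1+t)$. $\blacksquare$

\subsection{Proof of Lemma \ref{Wedge}}\label{AppWedge}
\textbf{A)} Let $\sigma=\gamma+i\xi$ with real $\xi\ne0$. We first show that, for some $c_1>0$,
\begin{equation}\label{gap}
\Re k_\sigma(t)\le\theta-2\Delta\quad\text{for all }t\in\mathbb R,\qquad\Delta=c_1\min(|\xi|^{1/2},1).
\end{equation}
For $t<0$, it is enough that $c_1\le\theta/2$. For $t\ge0$, \eqref{defk} gives $\Re v(t)\le-d(t)$.

By Lemma \ref{Crit}, $\E e^{\gamma A_\infty}<\infty$. Hence $v_\infty=\lim_{t\to\infty}v(t)$ exists, has nonpositive real part, and tends to $0$ with $\xi$. Letting $t\to\infty$ in \eqref{veq} gives $i\xi+Dv_\infty^2+O(|v_\infty|^3)=0$. So there is $\xi_0\in(0,\gamma]$ such that $\Re v_\infty\le-c_2|\xi|^{1/2}$ for $|\xi|\le\xi_0$. For such $\xi$,
$$
|v_\infty-v(t)|\le\lambda|\sigma|\,\E\int_{A_t}^{A_\infty}e^{\gamma x}\dd x=\frac{|\sigma|}\gamma\,d(t)\le2d(t).
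$$
Therefore
$$
\Re v(t)\le\min\bigl(-d(t),\ 2d(t)-c_2|\xi|^{1/2}\bigr)\le-\tfrac13c_2|\xi|^{1/2}.
$$

Now let $|\xi|\ge\xi_0$, and choose $t_1$ with $\PP(Y\le t_1)>0$. For $t\le t_1$, we have $\Re v(t)\le-d(t_1)<0$. For $t\ge t_1$, we have $A_t=Y$ whenever $Y\le t_1$ and no batch arrives before time $Y$. Thus
$$
-\Re v(t)\ge\lambda\E\bigl[e^{\gamma A_t}(1-\cos\xi A_t)\bigr]\ge\lambda\E\bigl[e^{-\lambda Y}(1-\cos\xi Y);\,Y\le t_1\bigr].
$$
Since $Y$ has a density, the last expression is continuous and positive for $\xi\ne0$. By the Riemann--Lebesgue lemma, it has a positive limit as $|\xi|\to\infty$. This proves \eqref{gap}.

\textbf{B)} There is $c_2>0$ with $\lambda\E(Ye^{(\theta-\Delta)Y})\le1-c_2\Delta$ for all $\Delta\in[0,\theta]$. Let $0\le\eta\le c_2\Delta^2/2$. The difference $k_{\sigma+\eta}-k_\sigma$ equals $\eta<\Delta$ at time $0$. As long as its modulus stays at most $\Delta$, both functions have real parts at most $\theta-\Delta$, and \eqref{Volt} gives
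$$
|k_{\sigma+\eta}(t)-k_\sigma(t)|\le\eta+(1-c_2\Delta)\Delta<\Delta .
$$
By continuity, $k_{\sigma+\eta}$ exists for all $t$ and $\Re k_{\sigma+\eta}\le\theta$. Since $\Delta^2=c_1^2\min(|\xi|,1)$, the lemma follows, the case $\varepsilon=0$ being Lemma \ref{Crit}. $\blacksquare$

\subsection{Proof of Lemma \ref{NF}}\label{AppNF}
We use Stone's decomposition in the following form (\cite{Asm03}, Chapter VII, Theorem 2.10). If a probability density $a$ on $[0,\infty)$ has mean $\kappa$ and a finite exponential moment, then its renewal measure $\sum_{i\ge0}a^{*i}$ equals $\kappa^{-1}\dd y+R(\dd y)$ on $[0,\infty)$, where the total variation of the signed measure $R$ has a finite exponential moment. Let $R_0$ be the total mass of $R$.

Set $\varphi=\varepsilon+Q(v)-\theta\bar a$ on $[0,T]$ and $\varphi=0$ on $(-\infty,0)$. Equation \eqref{veq} is the renewal equation $v(t)=\varphi(t)+\int_0^ta(y)v(t-y)\dd y$. With $\zeta(t)=(\kappa p)^{-1}\int_0^t\varphi$, it gives $v=p\zeta+R*\varphi$. Hence
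\begin{equation}\label{ren}
v(t-y)=p\,\zeta(t)-\frac1\kappa\int_{t-y}^t\varphi+R*\varphi(t-y),\qquad0\le y\le t\le T.
\end{equation}

Write $O_y(r^i)$ for a quantity bounded by $C(1+y)^Cr(t)^i$. We use two observations repeatedly.
\begin{itemize}
\item For $y>t$, we have $(1+y)r(t)\ge1$. Any quantity bounded by a polynomial in $y$ is then $O_y(r^i)$. So the expansions of $v(t-y)$ and $\varphi(t-y)$ below need only be checked for $y\le t$.
\item Integrating a term $O_y(r^i)$ against $N(y)\dd y$ gives $O((1+Y)^Cr^i)$. Since $\Re(N*v)\le\delta Y$, the remainder of order $i$ in the expansion of $e^{N*v}$ is at most $|N*v|^ie^{\delta Y}$. All these bounds are integrable against $e^{\theta Y}$.
\end{itemize}

\textbf{A)} By \eqref{weights}, $v(t-y)=O_y(r)$, so that $Q(v)=O(r^2)$. Also $\varepsilon=O(r^2)$ and $\bar a=O(r^4)$. Thus $\varphi=O(r^2)$, and \eqref{ren} gives
$$
\zeta=O(r),\qquad v(t-y)=p\,\zeta(t)+O_y(r^2).
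$$

\textbf{B)} It follows that $Q(v)=Dp^2\zeta^2+O(r^3)$. Put $X=\omega^2+\zeta^2$. Since $Dp^2=\kappa p$, we get $\varphi=\kappa pX+O(r^3)$. As $X'=2\zeta\zeta'=O(r^3)$, we also have $\varphi(t-y)=\kappa pX(t)+O_y(r^3)$. Inserting this in \eqref{ren} yields
\begin{equation}\label{second}
v(t-y)=p\,\zeta(t)+p\,(\kappa R_0-y)X(t)+O_y(r^3).
\end{equation}

\textbf{C)} Insert \eqref{second} in $Q(v)=\lambda\E[e^{\theta Y}((N*v)^2/2+(N*v)^3/6)]+O(r^4)$. This gives
$$
\zeta'=X+b_4\,\zeta X+2b_3\,\zeta^3+O(r^4),
$$
where
$$
b_4=\frac{\lambda p}\kappa\,\E\Bigl[e^{\theta Y}Y\int_0^\infty N(y)(\kappa R_0-y)\dd y\Bigr],\qquad b_3=\frac{\lambda p^2}{12\kappa}\,\E\bigl(e^{\theta Y}Y^3\bigr).
$$
With $b=b_4+2b_3$, the identity $\zeta^3=\zeta X-\omega^2\zeta$ turns this into
$$
\zeta'=X(1+b\zeta)-2b_3\omega^2\zeta+O(r^4).
$$
The function $z=\zeta-b_3\omega^2$ satisfies $\omega^2+z^2=X-2b_3\omega^2\zeta+O(r^4)$, which proves \eqref{zeq}. Taking $y=0$ in \eqref{second} gives \eqref{vz}, with $b_1=p\kappa R_0$ and $b_2=b_1+pb_3$. $\blacksquare$

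\subsection{Proof of Lemma \ref{Sine}}\label{AppSine}
The pair $(u,\zeta)=(t/m,h/m)$ ranges over a compact set which depends only on $K$. On this set, $m|\omega|$ is bounded above and away from zero, and $\sin\omega t=\sin(\pi u\sqrt{1-2\zeta})$. If $\zeta$ is not real, neither is the square root. If $\zeta$ is real, it lies in $[0,1/4]$. The sine therefore vanishes only when $u=0$ or $(u,\zeta)=(1,0)$.

Near $u=0$, its modulus is of exact order $u$. Near $(1,0)$, it equals $\pi(1-u+\zeta)+O((1-u+|\zeta|)^2)$. As $|\arg\zeta|\le3\pi/4$, its modulus there is of exact order $1-u+|\zeta|$. By compactness,
$$
c_1(\ell(t)-1)\le|w(t)|\le C(\ell(t)-1),\qquad0\le t\le m .
$$
The derivative $w'(\tau)=\cos\omega\tau$ is bounded for $|\tau|\le3m$. For small $\eta_0$, the pairs in the statement thus satisfy $|w(\tau)/w(t)-1|\le1/2$, and the bounds follow.

It remains to control the argument of $w(t)$ for real $t$. Write
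$$
w(t)=\pm(2i\omega)^{-1}e^{\pm i\omega t}\bigl(1-e^{\mp2i\omega t}\bigr),
$$
with the sign chosen so that $|e^{\mp2i\omega t}|\le1$ for $t\ge0$. The last factor is nonzero for the values of $t$ considered, and has nonnegative real part. So the argument of $w(t)$ stays in an interval of length $\pi+m|\omega|$. $\blacksquare$

\subsection{Proof of Lemma \ref{Pos}}\label{AppPos}
\textbf{A)} By \eqref{Mm}, \eqref{dom} and \eqref{power}, we have $|e^{-j\theta m}M_m(\sigma_m(h))|\le C|h|^{-jp}$ on $\Sigma\cap\Sigma_m$. For real $h>h_0$, Proposition \ref{Pass} and dominated convergence show that the expectation in \eqref{Mm} tends to $\Psi_j(h)$, so these functions tend to $F_j(h)$. The domain $\Sigma$ is connected, and each of its compact subsets lies in $\Sigma_m$ for large $m$. By Vitali's theorem, the convergence extends to $\Sigma$, the limit is holomorphic, and $|F_j(h)|\le C|h|^{-jp}$.

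In particular, $f_j$ is continuous on $(0,\infty)$. For real $h>h_1$, this decay allows us to apply Fubini's theorem and to close $\Gamma$ on the right, so that
\begin{equation}\label{LapF}
\int_0^\infty e^{-hy}f_j(y)\,\dd y=\frac1{2\pi i}\int_\Gamma\frac{F_j(\zeta)}{h-\zeta}\,\dd\zeta=F_j(h).
\end{equation}
Since $\theta+V$ is a limit of nonnegative functions, $\Psi_j\ge\E\binom Bj>0$. With \eqref{power}, this gives
\begin{equation}\label{lowF}
F_j(h)\ge c_1h^{-jp},\qquad h>h_0 .
\end{equation}

\textbf{B)} The map $h\mapsto\sigma_m(h)$ is affine and decreasing. The moment generating function of a positive measure on $[0,\infty)$, evaluated at $\sigma_m(h)$, is therefore completely monotone in $h$ where it is finite. By \eqref{expo} and \eqref{defk}, this applies to both factors of \eqref{Mm} and to $k_\sigma(m)-\sigma+\lambda$. Complete monotonicity is preserved by pointwise limits. Hence $\Phi^j$, $\Psi_j$, $F_j$ and $h\mapsto V(-h)+\theta-\gamma+\lambda$ are completely monotone on $(h_0,\infty)$.

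By Bernstein's theorem and \eqref{LapF}, $f_j\ge0$. Moreover, $V(-h)\sim p/h$ by \eqref{match} and \eqref{u0}. It follows that
$$
V(-h)=\int_{(0,\infty)}e^{-hy}\,\vartheta(\dd y)
$$
for a positive measure $\vartheta$. This measure charges every interval $(0,\eta)$, since otherwise $V(-h)$ would decay exponentially.

\textbf{C)} By \eqref{Phi}, $\Phi'(h)=-V(-h)\Phi(h)$. Thus $-F_j'(h)-jV(-h)F_j(h)=-\Phi(h)^j\Psi_j'(h)$ is completely monotone. Inverting Laplace transforms gives
$$
y\,f_j(y)\ge j\int_{(0,y)}f_j(y-y')\,\vartheta(\dd y')
$$
for almost every $y>0$. By continuity of $f_j$ and Fatou's lemma, this holds for every $y>0$.

Suppose that $f_j(y_0)=0$. Then $f_j(y_0-y')=0$ for each $y'\in(0,y_0)$ in the support of $\vartheta$. By iteration, $f_j(y_0-ly')=0$ for all integers $l\ge1$ with $ly'<y_0$. Since $y'$ can be arbitrarily small, $f_j$ vanishes on a dense subset of $(0,y_0)$, and hence on the whole interval. By \eqref{LapF}, $F_j(h)=O(e^{-y_0h})$ as $h\to\infty$, which contradicts \eqref{lowF}. Therefore $f_j>0$. $\blacksquare$

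\end{document}
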